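# The Cost of the Cesàro Jaccard Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parker, Yancey and Yancey extended the Jaccard distance to regular languages by taking a Cesàro average, and proved that the resulting limit exists. This paper determines how much it costs to compute that limit. Let $g(n)=\exp((1+o(1))\sqrt{n\ln n})$ be Landau's function.

For two deterministic automata over a fixed alphabet, with $n$ states in total, the distance can be computed exactly in time $g(n)n^{O(1)}$. This is optimal up to the polynomial factor: over two letters, the distance can be a fraction whose reduced denominator has at least $g(n)/n^{30}$ bits. Under the Exponential Time Hypothesis, even approximating it to within $2^{-n}$ cannot be done in time $g(n)^{o(1)}$. Approximating it within a multiplicative factor is NP-hard, and comparing it with $1/2$ is PP-hard.

## 1 Introduction

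This paper concerns the price of measuring the distance between two regular languages. The Cesàro Jaccard distance $J_C$ was introduced in [15], motivated by the indexing of large collections of regular expressions. One of its stated design goals is that it be computable from deterministic finite automata (DFAs). The entropy distances of [15] come with a polynomial running time, but no running time is given for $J_C$.

One might expect it to be polynomial as well. The number $1-J_C(L,\Sigma^*)$ is the average density of $L$, which is found by linear algebra. However, $J_C$ is an average of ratios, and in general the denominators vary. Take $\Sigma=\{0,1\}$, $L_2=0\Sigma^*$ and $L_1=L_2\cup 10(\Sigma^2)^*$. The Jaccard distance on words of length at most $k$ tends to $1/4$ for even $k$ and to $1/7$ for odd $k$, so $J_C=11/56$. Each residue class has contributed its own prime to the answer.

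We show that this effect can be made as large as Landau's function $g(n)$, and essentially no larger. There are two main ideas.

1. The product of the two automata has quadratically many states, but the periods of its components of full entropy are controlled by permutations of the *original* states.
2. A short random gadget can give a constant fraction of all residue classes a prime of their own.

A long exact answer could still be easy to approximate, so we also prove lower bounds that do not depend on the length of the output.

The paper is organized as follows. Section 2 reviews earlier work and fixes notation, and Table 1 lists the results. Section 3 bounds the period of the Jaccard ratios and gives the algorithm. Section 4 constructs the matching example. Section 5 treats approximation and Section 6 treats exact comparison. Section 7 concludes.

## 2 Background

### 2.1 Related Work

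The existence of $J_C$ is Theorem 8 of [15]. Its proof averages the limiting ratios over a common period of automata for $L_1\cup L_2$ and $L_1\triangle L_2$, and our algorithm follows that outline. Counting the states of the product automaton bounds this period only by $g(n^2)=\exp(\Theta(n\sqrt{\log n}))$. Fisman and Meirom [6] review $J_C$ and prove complexity bounds for a different, edit-based distance. We know of no earlier lower bound for computing $J_C$ from DFAs.

The closest complexity results concern density. Bodirsky, Gärtner, von Oertzen and Schwinghammer [1] reduce questions about $|L\cap\Sigma^k|/|\Sigma|^k$ to questions about periodic sequences. For DFAs, they show that it is coNP-complete to decide whether the least accumulation point exceeds a given rational. There the average is easy and the extreme values are hard. Here the average itself is hard.

Landau's function is familiar from the determinization of unary automata [3]. Encoding truth assignments by residues modulo primes is due to Stockmeyer and Meyer [16]. Fernau and Krebs [5] pack many variables into one residue to exclude, under the Exponential Time Hypothesis, time $2^{o(n^{1/3})}$ for universality of unary nondeterministic automata. That problem is solvable in time $2^{O((n\log n)^{1/3})}$ [4]. We use both encodings. We reach the larger exponent $\sqrt{n\log n}$ because two automata can jointly test two residues without either one containing a cycle of the product length.

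Exponentially long sums of efficiently computable weights are studied as *weighted counting* by de Campos, Stamoulis and Weyland [2]. Meiburg [14, Appendix K] treats the exact sign problem for rational weights. He places it in $\mathrm{BPP}^{\mathrm{PP}}$ and relates it to signs of coefficients of arithmetic circuits. Section 6 shows that every such sum is, after rescaling, a Cesàro Jaccard distance.

### 2.2 Definitions and Notation

| Task | Upper bound | Lower bound over $\{0,1\}$ |
|---|---|---|
| Write $J_C$ exactly | time $g(n)n^{O(1)}$ (Theorem 3) | $g(n)/n^{30}$ bits (Theorem 5) |
| Additive error $2^{-n}$ | time $g(n)n^{O(1)}$ (Theorem 3) | no $g(n)^{o(1)}$ under ETH (Theorem 8) |
| Factor $2^{n^c}$, for small $c>0$ | | NP-hard (Theorem 10) |
| Decide $J_C>1/2$ | | PP-hard (Corollary 12) |

**Table 1.** Results for two DFAs with $n$ states in total.

The alphabet $\Sigma$ is fixed. From Section 4 through Section 6 it is $\{0,1\}$. We write $\log$ for the logarithm in base 2. DFAs are complete, and $n$ denotes the total number of states of the two input DFAs.

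Let $W_k(L)$ and $W_{\le k}(L)$ be the sets of words of $L$ of length exactly $k$ and at most $k$. Following [15], put
$$J_k(L_1,L_2)=\frac{|W_{\le k}(L_1\triangle L_2)|}{|W_{\le k}(L_1\cup L_2)|},\qquad J_C(L_1,L_2)=\lim_{K\to\infty}\frac1K\sum_{k=1}^K J_k(L_1,L_2),$$
with $0/0=0$. The mean of a periodic function $f$ on $\mathbb Z$ is written $\mathbb E f$. The indicator of a statement $P$ is written $[P]$.

*Landau's function* $g(n)$ is the largest least common multiple of positive integers with sum at most $n$. It satisfies $\ln g(n)\sim\sqrt{n\ln n}$, and the prime powers in the factorization of $g(n)$ have sum at most $n$ [10].

A labeled graph is *right-resolving* if the edges leaving each vertex have distinct labels. A *component* is a strongly connected component containing an edge. Its *period* is the gcd of the lengths of its closed walks. The *radius* of a graph is the spectral radius of its adjacency matrix. The graph $G\times G$ has an edge $(x,y)\to(x',y')$ labeled $a$ whenever $G$ has edges $x\to x'$ and $y\to y'$ labeled $a$.

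For a component $C$, let $F(C)$ be the set of labels of walks inside $C$. We use three facts from [12, Chapter 4].

- If $C$ is right-resolving with radius $\lambda$, then $F(C)$ is the language of an irreducible sofic shift of entropy $\log\lambda$.
- A proper subshift of an irreducible sofic shift has strictly smaller entropy.
- If $C$ has radius $\lambda$ and period $q$, its eigenvalues of modulus $\lambda$ are the numbers $\lambda\zeta$ with $\zeta^q=1$.

We use the *Exponential Time Hypothesis* (ETH) in the form given by the sparsification lemma [9]. For some $\delta>0$, satisfiability of 3-CNF formulas with at most $N$ variables and $N$ clauses cannot be decided deterministically in time $O(2^{\delta N})$.

## 3 Computing the Distance

### 3.1 Periods in a Product

The proof below uses words of minimal rank, a standard tool in the theory of finite semigroups.

**Theorem 1.** *Let $G$ be a right-resolving graph with at most $n$ vertices and radius $\lambda>0$. Every component of $G\times G$ has radius at most $\lambda$. The least common multiple of the periods of those with radius exactly $\lambda$ is at most $g(n)$.*

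*Proof.* A component $E$ of $G\times G$ projects into components $C$ and $C'$ of $G$, and $F(E)\subseteq F(C)\cap F(C')$. So its radius is at most $\lambda$. If equality holds, then $F(E)=F(C)=F(C')$, because proper subshifts lose entropy.

Fix a set $F$ that arises in this way. Let $U$ be the union of all components $C$ of $G$ with $F(C)=F$, keeping only the edges inside components. Each word $v$ acts on $U$ as a partial map $x\mapsto xv$. Call $|Uv|$ its rank, and let $r$ be the least positive rank.

Take a nonempty word of rank $r$ and extend it to the label of a closed walk. Some power $e$ of the extended word acts idempotently. Its rank is positive and at most $r$. Thus $I=Ue$ has $r$ elements, and $e$ fixes each of them.

Let $\mathcal S$ be the semigroup of nonempty words that permute $I$, and let $d$ be the gcd of their lengths. We claim that every walk in $U$ from $I$ to $I$ has length divisible by $d$. If $v$ labels such a walk, then $Ive=Ueve$ is a nonempty subset of $I$. By the minimality of $r$ it equals $I$. So both $ve$ and $e$ lie in $\mathcal S$, and the claim follows.

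The lengths of words in $\mathcal S$ include all large multiples of $d$. Choose $w\in\mathcal S$ of length $dp$, where $p>n^2$ is prime. For $0\le t<d$, let $I_t$ be the image of $I$ under the first $t$ letters of $w$. Each $I_t$ has $r$ elements. A vertex in $I_t\cap I_{t'}$ yields a walk from $I$ to $I$ of length $t+|w|-t'$, which forces $t=t'$. Hence $dr\le|U|$.

Let $c_1,c_2,\dots$ be the cycle lengths of the permutation $w$ of $I$, and let $c$ be their least common multiple. We have shown that
$$\sum_j dc_j\le |U|. \tag{1}$$

Now let $E$ be any component of $G\times G$ with radius $\lambda$ and $F(E)=F$. It contains a walk labeled $e$, which ends at a vertex of $I\times I$. The word $w^c$ labels a closed walk at that vertex, so the period of $E$ divides $cdp$. That period is at most $n^2<p$. It therefore divides $cd=\operatorname{lcm}_j(dc_j)$.

Different sets $F$ give disjoint sets $U$. By (1), all the integers $dc_j$, taken over all $F$, have sum at most $n$. Their least common multiple is at most $g(n)$. ∎

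### 3.2 The Algorithm

If $L_1\cup L_2$ is finite, then $J_C=J_n$, which is computable in polynomial time. Assume that it is infinite. Remove from each DFA the states that lie on no accepting path, and let $G$ be the disjoint union of the two remaining graphs. Let $\lambda\ge1$ be the radius of $G$. By [15, Corollary 14], $|W_{\le k}(L_1\cup L_2)|^{1/k}\to\lambda$.

We specify $\lambda$ by its minimal polynomial and an isolating interval. Elements of $\mathbb Q(\lambda)$ are written by their rational coordinates in the power basis.

**Lemma 2.** *In polynomial time one can compute an integer $Q\le g(n)$ and, for each divisor $q\le n^2$ of $Q$, two $q$-periodic functions $\alpha_q,\beta_q:\mathbb Z\to\mathbb Q(\lambda)$ with the following property. The sums $\alpha=\sum_q\alpha_q$ and $\beta=\sum_q\beta_q$ satisfy $0\le\alpha\le\beta$, $\beta>0$, and*
$$J_k(L_1,L_2)=\alpha(k)/\beta(k)+o(1).$$

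*Proof.* Let $A$ be the adjacency matrix of $G\times G$. The words of $L_1$, of $L_2$ and of $L_1\cap L_2$ are all counted by walks in $G\times G$, the first two on the diagonal. Hence
$$R_\cup(y)=\sum_k|W_{\le k}(L_1\cup L_2)|\,\lambda^{-k}y^k$$
is a rational function over $\mathbb Q(\lambda)$ whose denominator divides $(1-y/\lambda)\det(\mathrm{Id}-yA/\lambda)$. The same holds for the analogous series $R_\triangle$.

By Theorem 1, neither series has a pole inside the unit circle. Their poles on the circle are roots of unity of order at most $n^2$, and the least common multiple $Q$ of these orders is at most $g(n)$.

The series $R_\cup$ has radius of convergence 1. Let $d+1$ be the highest multiplicity of its poles on the circle. Its coefficients are $O(k^d)$ and dominate those of $R_\triangle$. So the poles of $R_\triangle$ on the circle also have multiplicity at most $d+1$.

Grouping the primitive $q$-th roots of unity in a partial fraction expansion gives
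$$R_\cup(y)=R_0(y)+\sum_q\frac{\sum_i b_{q,i}\,y^i}{(1-y^q)^{d+1}}.$$
Here the numerators are polynomials over $\mathbb Q(\lambda)$, and $R_0$ has no pole in the closed unit disc. Put $\beta_q(k)=\frac1{d!\,q^d}\sum_{i\equiv k\ (q)}b_{q,i}$, and define $\alpha_q$ from $R_\triangle$ with the same $d$. Then
$$|W_{\le k}(L_1\cup L_2)|=\lambda^kk^d(\beta(k)+o(1)),\qquad |W_{\le k}(L_1\triangle L_2)|=\lambda^kk^d(\alpha(k)+o(1)).\tag{2}$$

This gives $0\le\alpha\le\beta$. If $\beta$ vanished identically, the coefficients of $R_\cup$ would be $o(k^d)$, contradicting the choice of $d$. Since $|W_{\le k}|$ is nondecreasing, $\lambda\beta(k+1)\ge\beta(k)$. So the periodic function $\beta$ is positive everywhere.

The minimal polynomial of $\lambda$ is found by polynomial factorization [11] and real root isolation. The other steps are polynomial gcds and linear algebra over $\mathbb Q(\lambda)$, which take polynomial time. ∎

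**Theorem 3.** *Given two DFAs with $n$ states in total, $J_C$ can be computed exactly, and also to within $2^{-n}$, in time $g(n)n^{O(1)}$.*

*Proof.* By Lemma 2, $J_C=\frac1Q\sum_{k=0}^{Q-1}\alpha(k)/\beta(k)$. Each summand can be found in polynomial time, either exactly or to $n$ binary places. For the exact value, add the coordinates along a balanced binary tree, using quasi-linear integer multiplication and gcd [7]. The numbers on each level of the tree have $Qn^{O(1)}$ bits in total. ∎

**Remark 4.** Lemma 2 also identifies some easy tasks. Since $J_C=0$ exactly when $\sum_q\mathbb E\alpha_q=0$, testing for distance zero takes polynomial time. Sampling $O(\varepsilon^{-2})$ residues modulo $Q$ estimates $J_C$ to additive error $\varepsilon$ with probability $2/3$. If $L_2=\Sigma^*$, then $\beta$ is constant, and $J_C=\sum_q\mathbb E\alpha_q/\beta$ is computable in polynomial time.

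## 4 The Length of the Distance

Replacing $\Sigma^*$ by $0\Sigma^*$ in Remark 4 is enough to reach the bound of Theorem 3.

**Theorem 5.** *For every sufficiently large $n$ there is a regular language $L$, with $0\Sigma^*\subseteq L\subseteq\{0,1\}^*$, such that:*

1. *$L$ and $0\Sigma^*$ have DFAs with at most $n$ states in total;*
2. *$J_C(L,0\Sigma^*)$ is rational, and its reduced denominator is at least $2^{g(n)/n^{30}}$.*

A long period alone does not prove this, because a long sum of fractions may collapse. The parameter $B$ below prevents the collapse.

*Proof.* Factor $g(n)$ into powers of distinct primes and discard the 30 largest of these powers. Call the rest $q_1,\dots,q_m$, and let $Q=\prod q_i$. Then $Q\ge g(n)/n^{30}$, so $n/Q\to0$.

Each discarded power $q$ exceeds every $q_i$. Hence $Q\le\operatorname{lcm}(1,\dots,q)\le4^q$, by [8]. The discarded powers thus sum to at least $15\log Q$, and
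$$\sum_i q_i\le n-15\log Q.\tag{3}$$

**The language.** Let $\ell=\lceil13\log Q\rceil$, and let $B$ be an integer with $0\le B<2^\ell$. Let $K_B$ consist of the words $u0v$ such that $u1$ is a prefix of the $\ell$-bit expansion of $B$ and $v$ is arbitrary. For $k\ge\ell$ it has $B2^{k-\ell}$ words of length $k$. Define
$$L=0\Sigma^*\ \cup\ \bigcup_{i=1}^m\bigl(1^i0\Sigma^*\cap(\Sigma^{q_i})^*\bigr)\ \cup\ 1^{m+1}K_B .$$

A DFA for $L$ consists of a path of $m+1+\ell$ states, one cycle of each length $q_i$, and two sinks. A DFA for $0\Sigma^*$ has three states. Since $m\le\log Q$, the total is at most $\sum q_i+14\log Q+7$. By (3), this is at most $n$ for large $n$.

Summing geometric series gives $|W_{\le k}(0\Sigma^*)|=2^k-1$ and, as $k\to\infty$, $|W_{\le k}(L)|=2^kx_k+O(1)$, where
$$x_k=1+\frac{B}{2^{m+\ell}}+\gamma(k),\qquad \gamma(k)=\sum_{i=1}^m\frac{2^{\,q_i-(k\bmod q_i)-i-1}}{2^{q_i}-1}.$$
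Therefore
$$1-J_C(L,0\Sigma^*)=\frac1Q\sum_{k=0}^{Q-1}\frac1{x_k}.\tag{4}$$

**The terms are distinct.** Put $D=2^m\prod_i(2^{q_i}-1)\le2^n$. Each $D\gamma(k)$ is an integer between $0$ and $D$. The numbers $2^{q_i}-1$ are odd and pairwise coprime. Hence, modulo $2^{q_i}-1$, the integer $D\gamma(k)$ equals $2^{-k}$ times a unit that does not depend on $k$.

The order of 2 modulo $2^{q_i}-1$ is $q_i$. So $\gamma(k)$ determines $k$ modulo every $q_i$, and $\gamma(0),\dots,\gamma(Q-1)$ are distinct.

Call a prime *good* if it divides neither $D$ nor any of the nonzero integers $D(\gamma(k)-\gamma(k'))$ with $0\le k<k'<Q$. This notion does not depend on $B$, and at most $nQ^2$ primes are not good. Modulo a good prime, $x_0,\dots,x_{Q-1}$ are defined and pairwise distinct.

**The choice of $B$.** Let $\Pi$ be the set of good primes in $(Q^3,Q^6]$. Mertens' theorem states that $\sum_{p\le x}1/p=\ln\ln x+\text{const}+o(1)$. It gives
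$$\mu:=\sum_{p\in\Pi}\frac1p=\ln2+o(1),$$
since the excluded primes contribute at most $n/Q$.

Choose $B$ uniformly at random and fix $k$. For $p\in\Pi$, the condition $x_k\equiv0\pmod p$ confines $B$ to one residue class modulo $p$. Its probability is therefore within $2^{-\ell}$ of $1/p$. For two distinct primes $p,p'$, the joint probability is within $2^{-\ell}$ of $1/(pp')$. By Bonferroni's inequality, $x_k$ vanishes modulo some $p\in\Pi$ with probability at least
$$\mu-\frac{\mu^2}2-|\Pi|^2\,2^{-\ell}=\ln 2-\frac{(\ln2)^2}2+o(1)>\frac13.$$

So there is a $B$ for which at least $Q/3$ indices $k$ have such a prime $p_k$. Since $p_k$ is good, every other $x_{k'}$ is a unit modulo $p_k$. It follows that the primes $p_k$ are distinct, and that exactly one term of the sum in (4) has negative $p_k$-adic valuation.

Each $p_k$ therefore divides the reduced denominator of $J_C$. That denominator is at least $(Q^3)^{Q/3}\ge2^Q$. ∎

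Theorems 3 and 5 determine the worst-case cost of writing down $J_C$, with rationals written as binary fractions, up to a factor polynomial in $n$.

## 5 Approximating the Distance

### 5.1 Smoothing and Interpolation

Counting words *up to* a given length blurs any information that is stored in the lengths. The first lemma undoes this. For a periodic function $f$, define
$$\tilde f(k)=\sum_{i\ge0}2^{-i-1}f(k-i).$$

**Lemma 6.** *If $f$ is periodic and $|W_k(L)|=2^{k-\ell}f(k)$ for all $k\ge\ell$, then $|W_{\le k}(L)|=2^{k-\ell+1}\tilde f(k)+O(1)$. If $f(k)=2u(k)-u(k-1)$ for a periodic function $u$, then $\tilde f=u$.*

*Proof.* We have $2^{k-\ell+1}\tilde f(k)=\sum_{-\infty<t\le k}2^{t-\ell}f(t)$, and the terms with $t<\ell$ contribute a constant. In the second statement the series for $\tilde f$ telescopes. ∎

The second lemma turns reciprocals into an exact test for zero.

**Lemma 7.** *For positive integers $S$ and $T$ there are rationals $c_0,\dots,c_S$, computable in time polynomial in $S$ and $\log T$, such that $|c_j|\le(T+S+1)^{2S+1}$ and*
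$$\sum_{j=0}^S\frac{c_j}{T+j+s}=[s=0]\qquad\text{for } s=0,1,\dots,S.$$

*Proof.* The rational function
$$\prod_{i=1}^S\Bigl(1-\frac si\Bigr)\prod_{i=0}^S\frac{T+i}{T+i+s}$$
takes the required values. It vanishes at infinity and has simple poles. Its partial fraction coefficients are
$$c_j=\prod_{i=1}^S\Bigl(1+\frac{T+j}i\Bigr)\cdot\frac{\prod_{i=0}^S(T+i)}{\prod_{0\le i\le S,\ i\ne j}(i-j)},$$
and these satisfy the stated bound. ∎

### 5.2 Additive Error

**Theorem 8.** *Assume ETH. There is a constant $c>0$ such that no deterministic algorithm, given two binary DFAs with $n$ states in total, computes $J_C$ to within $2^{-n}$ in time $O(g(n)^c)$.*

In the proof, one automaton reads a truth assignment from the length of the word. The other reads a choice of one literal from each clause. The union of the two languages checks that they are consistent.

*Proof.* Take a 3-CNF formula with at most $N$ variables and $N$ clauses, where $N$ is large. A *value* of a variable is a truth value. A *value* of a clause is a choice of one of its literals.

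Split the variables into groups of size $\lfloor\frac18\log N\rfloor$, allowing one smaller group, and do the same for the clauses. There are $m=O(N/\log N)$ groups. Group $i$ has $h_i\le N^{1/4}$ joint values, which we number $0,\dots,h_i-1$.

Let $p_1,\dots,p_m$ be the first $m$ primes above $N^{1/4}$. Then $p_i=O(N)$ and $P=\prod p_i=2^{O(N)}$. Write $X_{i,r}(k)=[k\equiv r\bmod p_i]$.

**Counting violations.** Define
$$s=\sum_{i=1}^m\Bigl(1-\sum_{r<h_i}X_{i,r}\Bigr)+\sum_{\text{literal occurrences}}\ \sum_{r,r'}X_{i,r}X_{i',r'}.$$
In the second sum, $i$ is the group of the literal's variable and $i'$ is the group of its clause. The index $r$ runs over the joint values that make the literal false, and $r'$ runs over those in which the clause chooses this occurrence.

Each group and each occurrence contributes 0 or 1. So $s$ takes values in $\{0,\dots,S\}$, where $S=m+3N$. The function $s$ is $P$-periodic. By the Chinese remainder theorem, it has a zero exactly when the formula is satisfiable.

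Since $X_{i,r}(k-1)=X_{i,r+1}(k)$, we can write
$$2s(k)-s(k-1)=m+\sum_{t=1}^Z\pm Y_t(k),\qquad Z=O(N^{3/2}).$$
Each $Y_t$ is either a single indicator or a product $XX'$, where $X$ belongs to a variable group and $X'$ to a clause group.

**Tests.** A *test* is a pair $(f_1,f_2)$ of functions. Each is $0$, $1$, an indicator $X_{i,r}$, or a complement $\overline X_{i,r}=1-X_{i,r}$. We require that $f_1$ use only variable groups and $f_2$ only clause groups. The *value* of the test is $f_1\vee f_2$. We have
$$\begin{aligned}1-X&=\overline X\vee0, & 1+X&=(1\vee0)+(X\vee0),\\ 1-XX'&=\overline X\vee\overline{X'}, & 1+XX'&=(\overline X\vee X')+(X\vee0),\end{aligned}$$
and symmetric identities for $1\pm X'$. So each $1\pm Y_t$ is the total value of at most two tests.

List these tests and append $m+1$ copies of $(1,0)$. For a parameter $j\in\{0,\dots,S\}$, also append $j$ copies of $(1,1)$. With $T=Z+1$, the total value of the list at $k$ is
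$$T+j+2s(k)-s(k-1).\tag{5}$$

**The automata.** Assign the tests to distinct words of a common length $\ell$, where $\ell$ does not depend on $j$ and $2^\ell=O(N^{3/2})$. For $a=1,2$, let $L_a^{(j)}$ contain a word $w$ exactly when $w$ begins with the word assigned to some test $(f_1,f_2)$ and $f_a(|w|)=1$.

A DFA for $L_a^{(j)}$ needs a binary tree of depth $\ell$, two sinks, and two cycles of length $p_i$ for each of its groups. One cycle has a single final state and the other has a single non-final state. All tests share these cycles, because the residue $r$ only determines the point of entry.

The number of states is thus $O(N^{3/2}+mN)$. After padding with unreachable states if necessary,
$$n=\Theta(N^2/\log N),\qquad\text{and so}\qquad g(n)=2^{O(N)}.$$

**The distances.** For $k\ge\ell$, the number of words of length $k$ in the union is $2^{k-\ell}$ times (5). The number in the symmetric difference is $2^{k-\ell}\varphi(k)$, where $\varphi(k)$ counts the tests with $f_1(k)\ne f_2(k)$. The function $\varphi$ is $P$-periodic, is at least 1, and does not depend on $j$. Lemmas 6 and 7 give
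$$J_C\bigl(L_1^{(j)},L_2^{(j)}\bigr)=\mathbb E\,\frac{\tilde\varphi}{T+j+s},\qquad \sum_{j=0}^Sc_j\,J_C\bigl(L_1^{(j)},L_2^{(j)}\bigr)=\mathbb E\bigl(\tilde\varphi\cdot[s=0]\bigr).$$

The last quantity is 0 if the formula is unsatisfiable, and at least $1/P$ otherwise. Errors of $2^{-n}$ in the $S+1$ distances change it by at most $2^{O(N\log N)-n}$, which is less than $1/(2P)$ for large $N$.

An algorithm with running time $O(g(n)^c)$ would therefore decide satisfiability in time $2^{O(cN)}N^{O(1)}$, with absolute implied constants. For small $c$ this contradicts ETH. ∎

### 5.3 Multiplicative Error

A *table* is a rational-valued periodic function, given by listing its values over one period in binary. A *table sum* is a function given as a sum of tables.

**Lemma 9.** *Let $f$ and $f'$ be sums of nonnegative tables, not both identically zero. In polynomial time one can construct binary DFAs for languages $L_2\subseteq L_1$ with*
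$$J_C(L_1,L_2)=\mathbb E\,\frac{\tilde f}{\tilde f+\tilde f'}.$$

*Proof.* Multiply all tables by a common denominator. Choose $\ell$ so that $2^\ell$ exceeds the sum of all entries. Suppose that a table of period $q$ has entry $a$ at residue $r$. Reserve for this entry its own lexicographic interval of $a$ words of length $\ell$. Attach to it the extensions of these words whose length is $r$ modulo $q$.

Let $L_1$ consist of all attached words, and let $L_2$ consist of those attached to entries of $f'$. For $k\ge\ell$,
$$|W_k(L_1\setminus L_2)|=2^{k-\ell}f(k),\qquad |W_k(L_2)|=2^{k-\ell}f'(k).$$
Lemma 6 now gives the formula.

Place the $z$ reserved intervals consecutively, and regard the unused words as one more interval. At each length at most $z$ prefixes fail to determine their interval. The DFA remembers the prefix until the interval is determined. After that it remembers the interval and the length, first exactly up to $\ell$ and then modulo $q$. This takes polynomially many states. ∎

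Although distance zero is easy to recognize, the order of magnitude of a positive distance is not.

**Theorem 10.** *For some $c>0$, it is NP-hard to approximate $J_C(L_1,L_2)$ within a factor $2^{n^c}$, even for binary DFAs with $L_2\subseteq L_1$.*

*Proof.* Take a 3-CNF formula with at most $N$ variables and $N$ clauses, and let $H=N^2$. Give variable $i$ its own prime $p_i$, with $2H\le p_i=O(N^2)$. An integer $k$ sets the variable to false if $k\bmod p_i\in[0,H)$, sets it to true if $k\bmod p_i\in[H,2H)$, and otherwise leaves it unset.

For each clause $C$, let $f_C(k)=0$ if $k$ makes some literal of $C$ true, and let $f_C(k)=1$ otherwise. This is a table of period $O(N^6)$. Apply Lemma 9 with $f=1$ and $f'=2^H\sum_Cf_C$.

If the formula is unsatisfiable, then $f'\ge2^H$ everywhere, so $J_C\le2^{-H}$.

If it is satisfiable, choose $k$ encoding a satisfying assignment with every residue equal to $H-1$ or $2H-1$. Then $f'(k-i)=0$ for $0\le i<H$, so $\tilde f'(k)\le N$. Hence
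$$J_C\ge\frac1{(N+1)\prod_ip_i}=2^{-O(N\log N)}.$$
The two cases differ by a factor $2^{\Omega(N^2)}$, while $n=N^{O(1)}$. ∎

## 6 Comparing the Distance

A *succinct sum* is a Boolean circuit $\Gamma$ that, on input $x\in\{0,1\}^m$, outputs an integer $a_x$ and a positive integer $b_x$ in binary. Its value is $\sigma(\Gamma)=\sum_xa_x/b_x$.

When $\lambda$ is an integer, Lemma 2 presents $J_C$ as a succinct sum of a very special form. The next theorem shows that this form is no restriction.

**Theorem 11.** *From a succinct sum $\Gamma$ one can compute, in polynomial time, a rational $\eta>0$ and binary DFAs for languages $L_2\subseteq L_1$ with $\lambda=2$ such that*
$$J_C(L_1,L_2)=\tfrac12+\eta\,\sigma(\Gamma).$$

*Proof.* Suppose that every $b_x\le2^w$, and put $M=2^{w+5}$. Multiply $a_x$ and $b_x$ by $\lceil M/b_x\rceil$. We may then assume that $b_x=M+b'_x$ with $0\le b'_x<2^w$. We may also assume that the circuit outputs $a_x$ in two's complement, together with the $w$ bits of $b'_x$. Let it have $N$ gates, counting the inputs, each of fan-in at most two.

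Give gate $i$ the $i$-th prime $p_i$, and put $z_i(k)=[k\equiv1\bmod p_i]$. Let $s(k)$ be the number of $i$ with $k\bmod p_i\notin\{0,1\}$, plus the number of non-input gates at which the values $z_i(k)$ violate the gate's rule. The zeros of $s$ modulo $P=\prod p_i$ correspond bijectively to the inputs $x$. Let $a(k)$ and $b'(k)$ be the numbers read from the output gates. They are linear combinations of the $z_i(k)$.

Choose $S\ge2N$, of polynomial size, so that $S+1$ is a prime different from every $p_i$. Put $j(k)=k\bmod(S+1)$ and $T=64S$, and take the numbers $c_j$ from Lemma 7.

Define the *norm* of a table sum to be the sum, over its tables, of the largest absolute entry. The product of two table sums expands into a table sum in polynomial time, and its norm is at most the product of the norms.

Both $b'/M$ and $(j+s)/T$ are table sums of polynomial size and norm at most $1/32$. Hence
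$$\Bigl(1+\frac{b'}M\Bigr)\Bigl(1+\frac{j+s}T\Bigr)=1+u,$$
where $u$ is a table sum of norm at most $1/12$. Choose a rational $\kappa>0$ so that the table sum $v(k)=\kappa\,c_{j(k)}\,a(k)$ also has norm at most $1/12$.

Let $u_\pm=1+u\pm v$. Each function $2u_\pm(k)-u_\pm(k-1)$ is 1 plus a table sum of norm at most $1/2$. Distributing the constant 1 among the tables makes all of them nonnegative. Lemmas 9 and 6 now give languages with
$$J_C=\mathbb E\,\frac{u_+}{u_++u_-}=\frac12+\frac{\kappa MT}2\;\mathbb E\Bigl(\frac{a}{M+b'}\cdot\frac{c_j}{T+j+s}\Bigr).$$
The language $L_1$ contains a positive fraction of all long words, so $\lambda=2$.

By the Chinese remainder theorem, $j$ is uniform and independent of $k\bmod P$. Averaging over $j$ replaces the second factor by $[s=0]/(S+1)$. Averaging over $k\bmod P$ then gives the theorem, with $\eta=\kappa MT/(2(S+1)P)$. ∎

**Corollary 12.** *Deciding whether $J_C(L_1,L_2)>1/2$ is PP-hard, even for binary DFAs with $L_2\subseteq L_1$. For pairs whose growth rate $\lambda$ is an integer, the problem is polynomial-time many-one equivalent to deciding whether a succinct sum is positive.*

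*Proof.* Theorem 11 gives one reduction. The special case $b_x=1$, $a_x=\pm1$ asks whether a circuit accepts a majority of its inputs, which is PP-complete. Conversely, if $\lambda$ is an integer, then Lemma 2 presents $\sum_{k<Q}\bigl(\alpha(k)/\beta(k)-\frac12\bigr)$ as a succinct sum. ∎

## 7 Conclusion and Future Work

The existence theorem of [15] can be turned into an algorithm whose running time is Landau's function times a polynomial. For exact output only the polynomial factor can be improved. For $n$ binary places, assuming ETH, only the constant in the exponent can be improved.

The difficulty comes from dividing before averaging. For infinite regular languages, the opposite order gives $\mathbb E\alpha/\mathbb E\beta$, which Lemma 2 computes in polynomial time. It equals $J_C$ whenever $J_k$ converges.

This quantity is also a pseudo-metric. It equals 1 for languages of different entropy. Among languages of a common entropy $\log\lambda$, equation (2) shows that it is the limit, as $K\to\infty$, of the Jaccard distances for the finite measures $L\mapsto\sum_{k\le K}\lambda^{-k}|W_{\le k}(L)|$. Each of those satisfies the triangle inequality [13]. It may be the better choice when exact values are needed.

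Two questions remain. The languages in Theorem 8 are not nested, and we do not know whether nested languages can be approximated in time $g(n)^{o(1)}$. We also do not know whether the sampling algorithm of Remark 4 can be made deterministic with running time polynomial in $n$ and $1/\varepsilon$.
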